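\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EBIC}{\mathrm{EBIC}_{\gamma}}

\begin{document}

\begin{center}
{\Large\bf A Simple Proof of the Selection Consistency of EBIC for GLIM with Diverging Number of Parameters\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent {\it Abstract:}
We give an elementary, self-contained proof of the theorem of Luo and Chen on the selection consistency of the EBIC for generalized linear models in ultra-high dimensional feature space. All overfitted models are compared with one explicit point of the true model, so no maximum likelihood estimate has to be analyzed. The log likelihood need not be concave. The same proof also covers the usual non-canonical links, which one of the original conditions turns out to exclude.
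\end{quotation}

\section{Introduction}

When $q$ relevant covariates are to be found among $p$ candidates and $p$ far exceeds the sample size $n$, the best irrelevant covariate raises twice the log likelihood by about $2\ln p$. The BIC penalty $\ln n$ cannot offset this. The extended BIC (EBIC) of Chen and Chen (2008) adds a charge for the number of models of each size. A criterion is selection consistent if it picks the true model with probability tending to 1.

For generalized linear models (GLIM) with canonical links and bounded $q$, the consistency of the EBIC is due to Chen and Chen (2012); see Foygel and Drton (2011) for random covariates. Luo and Chen (2011a) allowed $q$ to diverge in linear models, and Luo and Chen (2011b) stated the theorem for GLIMs with general links that is our subject. Barber and Drton (2015) developed their argument for logistic regression, using a Lipschitz bound on the Hessian. Fan and Tang (2013) gave a sufficient order for the penalty under canonical links, but not its constant. Bayesian counterparts are given by Lee et al.\ (2025) for canonical links, and by Li and Lu (2026) for concave log likelihoods whose Hessian varies at a prescribed rate.

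The proof of Luo and Chen (2011b) bounds the random part of the Hessian, bounds the score by a moderate deviation lemma of Chen and Chen (2012), derives a uniform rate for the maximum likelihood estimates (MLE), and expands the likelihood ratio at each MLE. Three of its steps are incomplete. First, its Lemma 1 bounds a sum of $n$ weighted absolute residuals by $Cn^{2/3}$, although such a sum is typically of order $n$. Second, concavity of the log likelihood is used but not assumed. Third, the gain from $m$ superfluous covariates is bounded by a quadratic form with $q+m$ degrees of freedom, whose mean already exceeds the penalty when $q$ is much larger than $m\ln(np)$.

Our proof rests on the remark that the maximum likelihood of the true model is needed only from below, so any point of that model may replace its MLE. We take the point reached by one scoring step from the true parameter. The linearized score there vanishes on all $q$ relevant coordinates. This leaves $m$ degrees of freedom, and the theorem follows by maximizing a quadratic in one variable. No property of the MLE, no moderate deviation lemma and no asymptotics for binomial coefficients are used. For a concave log likelihood with bounded third derivatives the argument takes little more than a page. The rest of the proof, which is marked as such, serves to avoid these two assumptions.

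The tools are not new. The one-step estimator is from Le Cam (1956), and the residual score from Neyman (1959). Bounding the score over a net of a sphere follows Chen and Chen (2012) and Foygel and Drton (2011). In place of concavity we use Hellinger bracketing as in Wong and Shen (1995); Baraud and Chen (2020) also exploit the fact that a monotone link does not increase the complexity of a model. That an exponential family controls the smoothness of its own variance is the theme of Liu et al.\ (2024). No result of these papers is assumed below.

Section 2 states and discusses the results. The Appendix contains the proofs.

\section{Selection Consistency of EBIC for GLIM with General Links}

Let $y_1,\dots,y_n$ be independent, where $y_i$ has density $f(y;\theta_i)=\exp\{\theta_iy-b(\theta_i)\}$ with respect to a $\sigma$-finite measure, mean $\mu_i=b'(\theta_i)$ and variance $\sigma_i^2=b''(\theta_i)$. The covariates $x_i\in\RR^p$ are fixed, and
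\[
\theta_i=h(\eta_i),\qquad \eta_i=x_i^\tau\beta_0 .
\]
The function $h$, which is determined by the link, is monotone and twice differentiable on an interval. The log likelihood $l_n(\beta)=\sum_i[y_ih(x_i^\tau\beta)-b(h(x_i^\tau\beta))]$ has negative Hessian $H_{n1}-H_{n0}$, where
\[
\begin{split}
H_{n1}(\beta)&=\sum_i b''(h(x_i^\tau\beta))\,[h'(x_i^\tau\beta)]^2x_ix_i^\tau,\\
H_{n0}(\beta)&=\sum_i [y_i-b'(h(x_i^\tau\beta))]\,h''(x_i^\tau\beta)\,x_ix_i^\tau .
\end{split}
\]
A model is a set $s\subset\{1,\dots,p\}$. We write $\RR^s$ for the vectors of $\RR^p$ that vanish outside $s$, and a superscript $s$ for a subvector or submatrix. The true model $s_0$ is the support of $\beta_0$, and $q=|s_0|\geq1$. All these objects may depend on $n$. The criterion is
\[
\EBIC(s)=-2\sup_{\beta\in\RR^s}l_n(\beta)+|s|\ln n+2\gamma\ln\binom{p}{|s|}.
\]
Parameters always range over the values at which the likelihood is defined. Fix $k>1$ and let $\M=\{s\cup s_0:|s|\leq kq\}$. The conditions of Luo and Chen (2011b) are the following.

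\begin{description}
\item[C1] $\ln p=O(n^{\kappa})$ and $q=O(n^{\kappa'})$, with $\kappa>0$, $\kappa'\geq0$ and $\kappa+\kappa'<1/3$.
\item[C2] $\min_{j\in s_0}|\beta_{0j}|\geq c_0n^{-1/4}$ for a constant $c_0>0$.
\item[C3] The parameter set of each model $s$ has nonempty interior, which contains $\beta_0^s$ if $|s|\leq kq$.
\item[C4] There are $c_1,c_2>0$ such that, for large $n$ and all $s\in\M$, the eigenvalues of $H_{n1}^s(\beta_0)$ lie in $[c_1n,c_2n]$.
\item[C5] For each $\xi>0$ there is $\delta>0$ such that, for large $n$, all $s\in\M$ and all $\beta\in\RR^s$ with $\|\beta-\beta_0\|_2\leq\delta$,
\[
(1-\xi)H_{nj}^s(\beta_0)\leq H_{nj}^s(\beta)\leq(1+\xi)H_{nj}^s(\beta_0),\qquad j=0,1.
\]
\item[C6] $|x_{ij}|$, $|h'(\eta_i)|$, $|h''(\eta_i)|$, $\sigma_i^2$ and $\sigma_i^{-2}$ are uniformly bounded.
\end{description}

Luo and Chen also impose two ratio bounds in C6 and assume that each likelihood has a unique maximum. We need neither. Condition C5 is stated without an exceptional event, so we take it to hold almost surely. Their setting is the ultra-high dimensional one, in which $p$ grows exponentially in a power of $n$. From this we use only
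\begin{equation}\label{ultra}
\ln q=o(\ln(np)),
\end{equation}
which also holds for every $p$ if $q$ is bounded. The parameter $\gamma$ is a positive constant, or varies with $n$ in a compact subset of $(0,\infty)$.

Let $\A_0=\{s:s_0\subsetneq s,\ |s|\leq kq\}$ and $\A_1=\{s:s_0\not\subset s,\ |s|\leq kq\}$.

\begin{theorem}[Luo and Chen, 2011b]\label{main}
Assume C1--C6, in the setting (\ref{ultra}). Then, as $n\to\infty$,
\begin{itemize}
\item[(1)] $P\left(\min_{s\in\A_1}\EBIC(s)\leq\EBIC(s_0)\right)\to0$ for every $\gamma>0$;
\item[(2)] $P\left(\min_{s\in\A_0}\EBIC(s)\leq\EBIC(s_0)\right)\to0$ if $\gamma>\dfrac1{1-\epsilon}\left(1-\dfrac{\ln n}{2\ln p}\right)$ for some constant $\epsilon\in(0,1)$.
\end{itemize}
\end{theorem}

The proof uses three lemmas. Put $L=\ln(np)$, $R=n^{1/6}$ and $z_i=h'(\eta_i)x_i$. The score and the information at $\beta_0$ are
\[
S=\sum_i(y_i-\mu_i)z_i,\qquad J=\sum_i\sigma_i^2z_iz_i^\tau=H_{n1}(\beta_0).
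\]
Write $\|u\|^2=u^\tau Ju$ and $\ell(u)=l_n(\beta_0+u)-l_n(\beta_0)$. Call $u$ {\it sparse} if $u\in\RR^s$ for some $s\in\M$. Define $\Delta\in\RR^{s_0}$ and the residual score $T$ by
\[
\Delta^{s_0}=(J^{s_0})^{-1}S^{s_0},\qquad T=S-J\Delta .
\]
Thus $\beta_0+\Delta$ is the one-step point, and $T$ vanishes on $s_0$. In the lemmas, C1--C6 are assumed and $\xi>0$ is any constant. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{score}
With probability tending to 1,
\begin{itemize}
\item[(a)] $u^\tau T\leq\|u\|\sqrt{2(|s|-q)(\ln p+\xi L)}$ for all $s\in\M$ and $u\in\RR^s$;
\item[(b)] $\|\Delta\|^2\leq q\ln n$, and $(z_i^\tau\Delta)^2\leq C\|z_i^{s_0}\|_2^2\,(\ln n)/n$ for all $i$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{near}
With probability tending to 1, every sparse $u$ with $\|u\|\leq2R$ satisfies
\[
\ell(\Delta+u)-\ell(\Delta)\leq u^\tau T-\tfrac12(1-\xi)\|u\|^2+C .
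\]
\end{lemma}

\begin{lemma}\label{far}
With probability tending to 1, every sparse $u$ with $\|u\|\geq R$ satisfies $\ell(u)\leq-R^2/9$.
\end{lemma}

Lemma \ref{far} places every MLE of a model in $\A_0$ within Euclidean distance $c_1^{-1/2}n^{-1/3}$ of $\beta_0$. So Theorem 2 of Luo and Chen (2011b) comes as a by-product.

Condition C5 is stronger than it looks. As shown in the Appendix, its case $j=0$ forces $h$ to be affine near the true predictors. This excludes links such as probit and complementary log-log, for which the theorem was intended. These links satisfy the following condition instead.

\begin{description}
\item[C5$'$] There are $\delta,C>0$ such that, for all $i$ and $n$, we have $|h'(\eta_i)|\geq\delta$, $|h''|\leq C$ on $[\eta_i-\delta,\eta_i+\delta]$, and $|b'''|\leq C$ on $[\theta_i-\delta,\theta_i+\delta]$.
\end{description}

\begin{theorem}\label{smooth}
Lemmas \ref{score}--\ref{far} and Theorem \ref{main} remain true when C5 is replaced by C5$\,'$.
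\end{theorem}

For binary, Poisson and gamma responses, C6 keeps the $\theta_i$ in a compact subset of the open natural parameter space. Then C5$'$ is automatic for every link that is twice continuously differentiable with nonzero derivative. For these models no form of C5 is needed at all. Theorem \ref{smooth} is an addition, and the proof of Theorem \ref{main} does not depend on it.

The setting (\ref{ultra}) enters only in part (2), and there it cannot be dropped. Take a normal linear model with unit variance, an $n\times n$ Hadamard design, and $q=\lfloor n^{1/4}\rfloor$ coefficients equal to 1. Then C1--C6 hold, with the $O$'s read as mere upper bounds, and $\gamma=0.6$ satisfies the inequality in (2). The best additional covariate raises twice the log likelihood by the maximum of $n-q$ independent $\chi_1^2$ variables, which is $(2+o_p(1))\ln n$. The penalty rises only by $\ln n+1.2\ln\frac{n-q}{q+1}=(1.9+o(1))\ln n$. Luo and Chen (2011a) accordingly use a larger threshold for linear models when $p$ and $q$ are both powers of $n$.

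\section{Appendix: Technical Proofs}

Throughout, $n$ is large and all $o(\cdot)$ terms are uniform. By C1, C4 and C6,
\begin{equation}\label{size}
qL=O(n^{-c}R^2),\qquad |\M|\leq(p+1)^{kq},\qquad (z_i^\tau u)^2\leq C\frac qn\|u\|^2\ \text{ for sparse }u .
\end{equation}
We use the standard volume bound: a ball or sphere of radius $r$ in an $m$-dimensional Euclidean space has an $\eta$-net of at most $(3r/\eta)^m$ points, for $\eta\leq r$. Put $\theta_i(u)=h(\eta_i+x_i^\tau u)$ and
\[
\psi(u)=\ln Ee^{u^\tau S}=\sum_i[b(\theta_i+z_i^\tau u)-b(\theta_i)-\mu_iz_i^\tau u].
\]

We first record what C5 says. Its two outer terms give $H_{n0}^s(\beta_0)\geq0$. This matrix has mean zero, so it vanishes almost surely. By C5 again, so does $H_{n0}^s(\beta_0+\lambda u)$ for $u\in\RR^s$, $\|u\|_2\leq\delta$ and $|\lambda|\leq1$. Hence
\[
0={\rm Var}\{u^\tau H_{n0}(\beta_0+\lambda u)u\}=\sum_i\sigma_i^2\Big\{\frac{d^2}{d\lambda^2}\theta_i(\lambda u)\Big\}^2 .
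\]
So $\theta_i(u)=\theta_i+z_i^\tau u$ and $\nabla^2\psi(u)=H_{n1}(\beta_0+u)$. Since $R^2=o(\sqrt n)$, C4 and the case $j=1$ of C5 now give, for $s\in\M$ and $u,v\in\RR^s$ with $\|u\|\leq R^2$,
\begin{equation}\label{exact}
\ell(u)=u^\tau S-\psi(u),\qquad v^\tau\nabla^2\psi(u)v=(1+o(1))\|v\|^2,\qquad \psi(u)=(\tfrac12+o(1))\|u\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{score}]
For sparse $v$ with $\|v\|=1$ and $0\leq x\leq R$, Markov's inequality gives
\begin{equation}\label{tail}
P(v^\tau S>x)\leq e^{\psi(xv)-x^2}=e^{-(1+o(1))x^2/2}.
\end{equation}

(a) The case $s=s_0$ is trivial, so let $m=|s|-q\geq1$. Let $W_s$ be the $J$-orthogonal complement of $\RR^{s_0}$ in $\RR^s$; it has dimension $m$. If $v$ is the projection of $u\in\RR^s$ on $W_s$, then $u^\tau T=v^\tau T=v^\tau S$ and $\|v\|\leq\|u\|$. So it suffices to bound $v^\tau S$ on the unit sphere of $W_s$. Its maximum there is at most $(1-1/L)^{-1}$ times its maximum on a $1/L$-net. There are at most $p^m$ models for each $m$, and $mL=o(R^2)$. By (\ref{tail}), the probability that (a) fails is at most
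\[
\sum_{m\geq1}p^m(3L)^me^{-(1+o(1))m(\ln p+\xi L)}=\sum_{m\geq1}e^{-(\xi+o(1))mL}\to0 .
\]

(b) The first claim follows from $E\|\Delta\|^2=q$. Next, $z_i^\tau\Delta=v_i^\tau S$, where $v_i\in\RR^{s_0}$ has coordinates $(J^{s_0})^{-1}z_i^{s_0}$, so that $\|v_i\|^2\leq\|z_i^{s_0}\|_2^2/(c_1n)$. Apply (\ref{tail}) with $x=2\sqrt{\ln n}$ to the at most $2n$ directions $\pm v_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{near}]
Fix a sample for which Lemma \ref{score}(b) holds; in particular $\|\Delta\|\leq R$. Put $t_i=z_i^\tau\Delta$, $\sigma_i(\lambda)=b''(\theta_i+\lambda t_i)^{1/2}$ and $w_i(\lambda)=|t_i|\sigma_i(\lambda)$. By (\ref{exact}) and Taylor's formula,
\[
\ell(\Delta+u)-\ell(\Delta)=u^\tau T-(\tfrac12+o(1))\|u\|^2-u^\tau\{\nabla\psi(\Delta)-J\Delta\},
\]
and
\[
u^\tau\{\nabla\psi(\Delta)-J\Delta\}=\int_0^1\sum_i\{\sigma_i(\lambda)-\sigma_i\}t_i\cdot\{\sigma_i(\lambda)+\sigma_i\}z_i^\tau u\;d\lambda .
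\]
The squares of the second factors sum to at most $5\|u\|^2$ by (\ref{exact}). By the Cauchy--Schwarz inequality, the integral is $o(\|u\|)$, and the lemma follows, once we show that
\begin{equation}\label{goal}
\sum_i\{w_i(\lambda)-w_i(0)\}^2=o(1)\qquad(0\leq\lambda\leq1).
\end{equation}
If $b'''$ is uniformly bounded near the $\theta_i$, this sum is at most $C\sum_it_i^4\leq C(q\ln n)^2/n\to0$, and we are done. The next two steps prove (\ref{goal}) without that assumption.

{\it Step 1.} The function $K_i(\lambda)=b(\theta_i+\lambda t_i)-b(\theta_i)-\lambda\mu_it_i\geq0$ is the cumulant generating function of a centered variable $U$, and $K_i''=w_i^2$. Let $F_i=w_ie^{K_i}$. With $U'$ an independent copy of $U$,
\[
F_i(\lambda)^2=\tfrac12E\big[(U-U')^2e^{\lambda(U+U')}\big].
\]
By H\"older's inequality $F_i$ is log-convex, and hence convex.

Call $i$ {\it good} if $K_i(R)\leq1$ and $K_i(-R)\leq1$, and {\it bad} otherwise. For good $i$, convexity gives $K_i\leq1$ and $F_i\leq M_i:=e\max_\pm w_i(\pm R)$ on $[-R,R]$. A convex function from $[-R,R]$ to $[0,M]$ changes by at most $M/R$ between $0$ and any $\lambda\in[0,1]$. Therefore
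\[
|w_i(\lambda)-w_i(0)|\leq|F_i(\lambda)-F_i(0)|+F_i(\lambda)K_i(\lambda)\leq2M_i/R .
\]
By (\ref{exact}), $\sum_iw_i(\pm R)^2\leq2\|\Delta\|^2$ and $\sum_iK_i(\pm R)=\psi(\pm R\Delta)\leq R^2\|\Delta\|^2$. So
\begin{equation}\label{good}
\sum_{i\ \rm good}\{w_i(\lambda)-w_i(0)\}^2\leq C\|\Delta\|^2/R^2,\qquad \#\{i\ \text{bad}\}\leq2R^2\|\Delta\|^2 .
\end{equation}
In particular, the good indices contribute $o(1)$ to (\ref{goal}).

{\it Step 2.} Let $i$ be bad. For $|\lambda|\leq R$, the number $\sigma_i(\lambda)^2\|z_i^{s_0}\|_2^2$ is the norm of one of the positive semidefinite summands of $H_{n1}^{s_0}(\beta_0+\lambda\Delta)$, so it is at most $2c_2n$. At $\lambda=0$ it is at most $Cq$ by C6. Lemma \ref{score}(b) thus gives $w_i(\lambda)^2\leq C\ln n$ and $w_i(0)^2\leq C(q/n)\ln n$. Choose $\omega\in(0,R)$ with $\max_\pm K_i(\pm\omega)=1$. Log-convexity between $0$ and $\pm\omega$ yields
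\begin{equation}\label{interp}
w_i(\lambda)^2\leq F_i(\lambda)^2\leq C(q/n)^{1-|\lambda|/\omega}\ln n\qquad(|\lambda|\leq\omega).
\end{equation}
Consequently
\[
1=\max_\pm\int_0^\omega(\omega-\lambda)\,w_i(\pm\lambda)^2\,d\lambda\leq\frac{C\omega^2\ln n}{\ln^2(n/q)} ,
\]
so $\omega\geq c\sqrt{\ln n}$. Now (\ref{interp}) shows that $w_i^2\leq n^{o(1)}q/n$ on $[0,1]$. By (\ref{good}) and $n=R^6$, the bad indices contribute at most $n^{o(1)}(q/R^2)^2$ to (\ref{goal}). This is $o(1)$ by (\ref{size}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{far}]
For sparse $u$ with $\|u\|=R$, Lemma \ref{score} gives $u^\tau S=u^\tau T+u^\tau J\Delta=O(R\sqrt{qL})=o(R^2)$. So $\ell(u)=-(\frac12+o(1))R^2$ by (\ref{exact}). If $\ell$ is concave, then it decreases further along each ray, and we are done. The next two steps prove the lemma without concavity.

{\it Step 1.} Let $r_i(\theta)=\{f(y_i;\theta)/f(y_i;\theta_i)\}^{1/2}$ and
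\[
\rho_i(\theta)=Er_i(\theta)=\exp\Big\{b\Big(\frac{\theta+\theta_i}2\Big)-\frac{b(\theta)+b(\theta_i)}2\Big\},\qquad D(u)=\sum_i\{1-\rho_i(\theta_i(u))\}.
\]
We claim that $D(u)\geq R^2/9$ for sparse $u$ with $\|u\|\geq R$. Since $\rho_i$ decreases from 1 as $\theta$ moves away from $\theta_i$, and $h$ is monotone, $D$ is nondecreasing along rays. So we may take $\|u\|=R$.

The derivation of (\ref{good}) used only that $\Delta$ is sparse and $\|\Delta\|\leq R$. We apply it, with its notation, to $u$ in place of $\Delta$. By (\ref{size}), the bad indices contribute at most $2R^4\cdot CqR^2/n=o(R^2)$ to $\sum_iw_i(0)^2=R^2$. Hence $\sum_{\rm good}w_i(\lambda)^2=(1+o(1))R^2$ on $[0,1]$. For good $i$,
\[
-\ln\rho_i(\theta_i(u))=\tfrac12K_i(1)-K_i(\tfrac12)=\tfrac12\int_0^1\min(\lambda,1-\lambda)\,w_i(\lambda)^2\,d\lambda ,
\]
and this is at most $K_i(1)\leq1/R$. Summing over good $i$ gives $D(u)\geq(\frac18-o(1))R^2$, which proves the claim.

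{\it Step 2.} For $x\geq1$, the events $\{r_i(\theta)>x\}$ with $\theta>\theta_i$ are nested half-lines in $y_i$. Each has probability at most $x^{-2}$, because $Er_i(\theta)^2=1$. The same holds for $\theta<\theta_i$. So $P(\sup_\theta r_i>x)\leq2x^{-2}$, and $E\sup_\theta r_i\leq3$. As $r_i$ is unimodal, $\int E|r_i'(\theta)|\,d\theta\leq6$. Split the natural parameter space into $6n$ intervals $I$, each carrying at most $1/n$ of this integral. Then
\[
E\sup_Ir_i\leq\rho_i(\theta)+1/n\qquad\text{for every }\theta\in I .
\]

For $s\in\M$, divide $\RR^s$ into cells according to which interval contains $\theta_i(u)$ for each $i$. Since $h$ is monotone, the cell of $u$ is determined by its position relative to at most $6n^2$ hyperplanes. Any $N$ hyperplanes cut $\RR^d$ into at most $(2N+1)^d$ faces of all dimensions; this follows by induction, since a new hyperplane adds at most twice the number of faces induced on it. So there are $e^{O(qL)}=e^{o(R^2)}$ cells over all $s\in\M$. If a cell contains a point $u$ with $\|u\|\geq R$, independence and Step 1 give
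\[
E\sup_{\rm cell}e^{\ell/2}\leq\prod_i\{\rho_i(\theta_i(u))+1/n\}\leq e^{1-D(u)}\leq e^{1-R^2/9}.
\]
By Markov's inequality, $P(\sup_{\rm cell}\ell>-R^2/9)\leq e^{1-R^2/18}$. Summing over these cells proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the events of the three lemmas, with $\xi\leq1/2$ to be chosen.

(I) {\it Case 1: $s\in\A_1$.} For $\beta\in\RR^s$, the vector $\beta-\beta_0$ is sparse, and $\|\beta-\beta_0\|\geq cn^{1/4}\geq R$ by C2 and C4. Lemma \ref{far}, $\ell(0)=0$ and (\ref{size}) give
\[
\EBIC(s)-\EBIC(s_0)\geq2R^2/9-q(\ln n+2\gamma\ln p)>0 .
\]

(II) {\it Case 2: $s\in\A_0$.} Let $m=|s|-q\geq1$. By Lemma \ref{far}, only points of norm less than $R$ matter for $\sup_{\RR^s}\ell$. Each of them is $\Delta+u$ with $u\in\RR^s$ and $\|u\|\leq2R$. Since $\sup_{\RR^{s_0}}\ell\geq\ell(\Delta)$, Lemmas \ref{near} and \ref{score}(a) give
\[
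\begin{split}
2\Big(\sup_{\RR^s}\ell-\sup_{\RR^{s_0}}\ell\Big)&\leq\sup_{x\geq0}\Big\{2x\sqrt{2m(\ln p+\xi L)}-(1-\xi)x^2\Big\}+C\\
&=\frac{2m(\ln p+\xi L)}{1-\xi}+C\ \leq\ m(2\ln p+9\xi L).
\end{split}
\]
As $\binom pj/\binom p{j-1}=(p-j+1)/j\geq p/j^2$ for $1\leq j\leq p$, the penalty of $s$ exceeds that of $s_0$ by at least $m\{\ln n+2\gamma\ln p-4\gamma\ln(kq)\}$. By (\ref{ultra}),
\[
\EBIC(s)-\EBIC(s_0)\geq m\{\ln n+2(\gamma-1)\ln p-9\xi L-o(L)\}.
\]
The condition on $\gamma$ implies
\[
\ln n+2(\gamma-1)\ln p\geq\max\{2\epsilon\gamma\ln p,\ \ln n-2\ln p\}\geq cL ,
\]
where the first term of the maximum is used if $p\geq n^{1/4}$, and the second otherwise. This $c$ does not depend on $\xi$. Choosing $\xi<c/9$ makes the difference positive for all $s\in\A_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Only the lemmas need to be checked. Let $a$ be sparse with $\|a\|\leq3R$, and put $t_i=z_i^\tau a$. By (\ref{size}) and C6, $R^2\max_it_i^2=o(1)$ and $\sum_it_i^2\leq C\|a\|^2$. By C5$'$,
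\[
\theta_i(a)=\theta_i+t_i+\phi_i(a),\qquad|\phi_i(a)|\leq Ct_i^2 .
\]
Taylor's formula for $b$ gives $\psi(a)=(\frac12+o(1))\|a\|^2$ and $D(a)=(\frac18+o(1))\|a\|^2$. The first relation yields (\ref{tail}), and hence Lemma \ref{score}. The second yields the claim in Step 1 of Lemma \ref{far}, and Step 2 is unchanged.

For Lemma \ref{near}, Taylor's formula gives
\[
\ell(a)=a^\tau S-\tfrac12\|a\|^2+N(a)+O\Big(\sum_i|t_i|^3\Big),\qquad N(a)=\sum_i(y_i-\mu_i)\phi_i(a).
\]
Put $V(a)=R^2\sum_it_i^4$. From $|t|^3\leq t^2/R^2+R^2t^4$ we get $\sum_i|t_i|^3\leq C+V(a)$. Since $R^2\max_i|\phi_i(a)|=o(1)$, we have $\ln Ee^{\pm R^2N(a)}\leq CR^2V(a)$. So $|N(a)|\leq CV(a)+1$, except with probability $2e^{-R^2}$.

With probability tending to 1, this bound holds at all $e^{O(qL)}$ points of $n^{-3}$-nets of the balls $\{a\in\RR^s:\|a\|\leq3R\}$, $s\in\M$, and also $\sum_i|y_i-\mu_i|\leq n^2$. Then $N$ and $V$ have Lipschitz constant at most $Cn^2$ on each ball. Hence, throughout the balls,
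\[
\big|\ell(a)-a^\tau S+\tfrac12\|a\|^2\big|\leq C\{1+V(a)\}.
\]
Apply this at $a=\Delta$ and $a=\Delta+u$. Between these points $a^\tau S-\frac12\|a\|^2$ increases by exactly $u^\tau T-\frac12\|u\|^2$. Finally, Lemma \ref{score}(b), (\ref{size}) and $\|u\|\leq2R$ give
\[
V(\Delta)+V(\Delta+u)\leq9V(\Delta)+8V(u)\leq CR^2\frac qn\big(q\ln^2n+\|u\|^4\big)=o(1+\|u\|^2).
\]
This proves Lemma \ref{near}.
\end{proof}

\section*{References}
\begin{description}\small
\item Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.
\item Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. {\it Electron. J. Statist.} {\bf 9}, 567--607.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} {\bf 95}, 759--771.
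\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statist. Sinica} {\bf 22}, 555--574.
\item Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. {\it J. R. Statist. Soc.} B {\bf 75}, 531--552.
\item Foygel, R. and Drton, M. (2011). Bayesian model choice and information criteria in sparse generalized linear models. arXiv:1112.5635.
\item Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 129--156.
\item Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359v2.
\item Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Liu, S., Ayoub, A., Sentenac, F., Tan, X. and Szepesv\'ari, C. (2024). Almost free: self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112.
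\item Luo, S. and Chen, Z. (2011a). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. arXiv:1107.2502.
\item Luo, S. and Chen, Z. (2011b). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815. (Our comments refer to this version.)
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In {\it Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Ann. Statist.} {\bf 23}, 339--362.
\end{description}

\end{document}
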